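# On the VC Dimension of Pooled tanh Convolutional Networks: A Superquadratic Lower Bound and a Barrier to Polynomial Upper Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabkab, Hand and Chellappa showed that of the order of $d^4$ examples suffice to train a tanh Convolutional Neural Network (CNN) of depth $d$, provided that its feature maps have bounded size. When every layer subsamples, their bound is exponential in $d$. We study how far it can be lowered in this case, for a fixed number of channels (at least seven), fixed filter and pooling sizes (at least two), and unrestricted real weights and pixels. We prove that the VC dimension is $\Omega(d^2\sqrt{\log d})$. It therefore outgrows the square of the number of weights, and the number of weights times the depth. We also prove that any upper bound polynomial in $d$ would imply that the $n\times n$ permanent requires arithmetic circuits of size $2^{n^{\Omega(1)}}$. Both results hold for max and average pooling, with or without contrast normalization.**

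## I. Introduction

A CNN which subsamples in every layer has few weights and many units. With a fixed number of channels, a network of depth $d$ has $O(d)$ weights, while its input has exponentially many pixels. Which of these two numbers governs the size of the training set is a basic question about weight sharing.

Kabkab, Hand and Chellappa [1] considered layers made of a tanh filter bank, a rectifier, a pooling step and a contrast normalization. They bounded the VC dimension by $O(M^2d^4)$, where $M$ is the largest operation count of a layer, and read this as a condition polynomial in the depth. However, $M$ grows with the image size. If every layer subsamples, the bound is $2^{O(d)}$, and so is the general bound for sigmoidal networks [2].

The known lower bounds are far smaller. For $W$ weights and $L$ layers, they have order $W^2$ [3], $WL$ [4] or $WL\log(W/L)$ [5]. For rectified group convolutions, a further term $W\log r$ is known, where $r$ is the resolution [6]. None of these expressions exceeds order $d^2$ in our setting. Order $d^2$ is also an upper bound when the only nonlinearity is a fixed polynomial, since the output then has degree $2^{O(d)}$ in $O(d)$ weights [7].

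In this paper, we give two limits on improving the bound of [1]. They concern networks with at least seven channels, filters and pooling windows of side at least two, and arbitrary real weights and pixels.

- The VC dimension is $\Omega(d^2\sqrt{\log d})$ (Theorem 1). To our knowledge, this is the first superquadratic lower bound for this class. It uses only the local operations of the network.
- A bound $O(d^4)$ with a constant independent of the image size would imply that an explicit polynomial in $O(m^2)$ variables requires formulas of size $2^{\Omega(m^{1/3})}$. Even a bound $2^{o(\sqrt d)}$ would separate Valiant's classes VP and VNP (Theorem 2).

Both follow from one simulation, in which the image describes an arithmetic formula and the CNN evaluates that formula at exponentials of its own weights.

Several ideas come from earlier work. Storing labels in the digits of weights, and multiplying by means of Taylor expansions, follow [3], [4]. That bounds on real zeros imply hardness of the permanent is due to Koiran [8], and our sum with quadratic exponents is a variant of the one in [9]. VC bounds were used to prove polynomial lower bounds for sigmoidal circuits in [11], [12], and complexity barriers for depth separation appear in [13].

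The closest work to Theorem 1 is Frijio's disproof of the $\tau$-conjecture for Newton polygons [10]. In our terms, it computes a function with $2^m-1$ sign changes in depth $O(m/(\log m)^{1/4})$. We reuse its interpolation, its separation identity and its grid reduction. We add a form of the reduction which can be applied recursively, and this lowers the depth to $O(m/\sqrt{\log m})$.

Section II describes the architecture. Section III proves the simulation and derives the two theorems, and section IV supplies the formulas needed for the first of them.

## II. Network architecture

We use the layers of [1], which are modeled on [14]. Fix integers $C\ge7$, $f\ge2$ and $p\ge2$, and put
$$n_d=1,\qquad n_{l-1}=pn_l+f-1,\qquad G_l=\{0,\dots,n_l-1\}^2 .$$
An image consists of three real arrays on $G_0$. The $l$-th layer outputs $C$ arrays on $G_l$ and has the following parts:

(i) *a filter bank*, which computes $a_j\tanh\left(\sum_i k_{ij}*\mathbf x_i\right)$ with trainable gains $a_j$ and $f\times f$ filters $k_{ij}$, without biases or padding.

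(ii) *a rectifier*, $y\mapsto\max\{0,y\}$.

(iii) *a pooling step*, which takes the maximum or the average over disjoint $p\times p$ windows.

(iv) *an optional contrast normalization*. At each position $s$, it subtracts from all channels the same Gaussian weighted sum over channels and nearby positions. It then divides by $\max\{\mu,\sigma(s)\}$. Here $\sigma(s)$ is the Gaussian weighted sum of squares of the centered values [1], or its square root [14], and $\mu$ is the mean of $\sigma$. At the border, the window is truncated and rescaled to keep the same total weight.

The fully connected layers are fixed. We assume only that they can output the sign of any linear form of their input, on any finite set where that form does not vanish. A single threshold unit suffices. The network has $\Theta(d)$ weights.

## III. Relationship between depth and VC dimension

### A. Problem formulation

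Let $V(d)$ be the VC dimension of the classifiers obtained by letting the weights range over the reals. The numbers $C,f,p$ and the choices in (iii) and (iv) are held fixed. Logarithms are in base two.

A *term* is a function $c\,e^{\lambda\theta}$ of a real variable $\theta$, with $c,\lambda\in\mathbb R$. An *exponential formula* is a binary tree of additions and multiplications whose leaves are terms. For $0\le j<m$, let
$$F_j(\theta)=\sum_{a=0}^{2^m-1}(-1)^{\mathrm{bit}_j(a)}\,4^{2a\theta-a^2},\tag{1}$$
where $\mathrm{bit}_j(a)$ is the $j$-th binary digit of $a$. Let $D(m)$ be the least $D$ such that each of $F_0,\dots,F_{m-1}$ has an exponential formula of depth at most $D$.

These functions read binary digits. For an integer $0\le\theta<2^m$,
$$4^{-\theta^2}F_j(\theta)=\sum_a(-1)^{\mathrm{bit}_j(a)}4^{-(a-\theta)^2}.$$
The summands with $a\ne\theta$ have total absolute value below $2/3$. Hence
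$$\operatorname{sign}F_j(\theta)=(-1)^{\mathrm{bit}_j(\theta)}.\tag{2}$$

### B. From formulas to networks

A *gate* is one of the following functions of $(v_1,v_2,v_3)$:
$$\mathsf P_\theta=v_1+\theta v_2,\qquad \mathsf E=e^{v_1}-e^{v_2},\qquad \mathsf M=v_1v_2+v_3 .$$
Given gates $\Phi_2,\dots,\Phi_d$ and a real array $u_1$ on $G_1$, define arrays $u_l$ on $G_l$ by
$$u_{l+1}(s)=\Phi_{l+1}\big(u_l(ps),\,u_l(ps+(1,0)),\,u_l(ps+(0,1))\big).\tag{3}$$
Since $p\ge2$, different positions have disjoint triples of children. Thus (3) evaluates a ternary tree with root value $u_d(0)$.

**Lemma 1** *To every array $u_1$ one can assign an image $x(u_1)$, not depending on the gates, with the following property. For any gates and any finite set of arrays with $u_d(0)\ne0$, some CNN of depth $d$ labels each of the corresponding images by the sign of $u_d(0)$.*

*Proof:* Let $\nu_l(s)$ be the largest $j\le d-l$ such that $p^j$ divides both coordinates of $s$, and let $\chi_l(s)=1[\nu_l(s)=0]$. For $l<d$, the array $\chi_l$ vanishes exactly on $p\mathbb Z^2$, and
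$$\nu_{l+1}(s)=\nu_l(ps)-1,\qquad \chi_{l+1}(s)=1[\nu_l(ps)=1].$$
The image $x(u_1)$ equals $(1,\nu_1(s),u_1(s))$ throughout the block $ps+\{0,\dots,p-1\}^2$, for each $s\in G_1$. It is zero elsewhere.

We prove the following claim by induction on $l$. For every tolerance, the first $l$ layers can be chosen so that four linear combinations of their output channels approximate $1,\nu_l,\chi_l,u_l$ within that tolerance. The combinations are the same at all positions and for all the given images. They can therefore be absorbed into the next filters.

*Filters and pooling.* Suppose first that layer $l+1$ receives the four arrays exactly. At position $t$, write $\nu=\nu_l(t)$, and let $v_1,v_2,v_3$ be the values of $u_l$ at $t$, $t+(1,0)$ and $t+(0,1)$. We give channel $j$ the preactivation $z_j(t)-A\chi_l(t)$, where $z_j$ is a linear form in $1,\nu,v_1,v_2,v_3$.

Once the forms $z_j$ are fixed, we take $A$ so large that all preactivations outside $p\mathbb Z^2$ are negative. All gains will be nonnegative, so the rectifier erases these positions. The only position left in the pooling window of $s$ is $ps$. With gain $1$ for max pooling and $p^2$ for average pooling, the pooled value is
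$$y_j(s)=\max\{0,\tanh z_j(ps)\}.$$

Channel 1 and all channels after the seventh instead have gain zero. Channel 2 has $z_2=1$, and its gain is chosen so that $y_2=H$, a large constant. Write $T=\tanh$, and let $\varepsilon\to0^+$. We take
$$z_3=1+\varepsilon(\nu-1),\qquad z_4=(3/2-\nu)/\varepsilon .$$
Then $(y_3-T(1))/(\varepsilon T'(1))\to\nu_{l+1}$ and $y_4\to\chi_{l+1}$. Channels 5 to 7 compute the gate, and those not needed are set to zero.

- For $\mathsf P_\theta$, take $z_5=1+\varepsilon(v_1+\theta v_2)$ and read it in the same way as channel 3.
- For $\mathsf E$, take $z_5=1/\varepsilon-v_1/2$ and $z_6=1/\varepsilon-v_2/2$. Since $T(z)=1-2e^{-2z}+O(e^{-4z})$, we have $\frac12e^{2/\varepsilon}(y_6-y_5)\to e^{v_1}-e^{v_2}$.
- For $\mathsf M$, take $z_5=1+\varepsilon v_1$, $z_6=1+\varepsilon v_2$ and $z_7=1+\varepsilon(v_1+v_2)+\varepsilon^2v_3T''(1)/T'(1)$. Then
$$y_7-y_5-y_6+T(1)=\varepsilon^2T''(1)(v_1v_2+v_3)+O(\varepsilon^3),$$
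and $T''(1)\neq0$.

The constant array is available as $y_2/H$. For small $\varepsilon$, this gives the four required combinations when there is no normalization.

*Normalization.* Let $Z(s)=\max\{\mu,\sigma(s)\}$. It is a continuous function of the pooled arrays, positively homogeneous of some degree $\omega\in\{1,2\}$. Since $y_1=0$, the normalized outputs satisfy $x_j-x_1=y_j/Z$.

Fix $\varepsilon$ and $A$, and let $H\to\infty$. The pooled arrays divided by $H$ tend to one in channel 2 and to zero in all other channels. Hence $Z(s)/H^\omega\to\zeta$. The limit $\zeta$ does not depend on $s$, by the border convention. It is positive, because the centered values of channels 1 and 2 differ. Therefore
$$\zeta H^{\omega-1}(x_2-x_1)\to1,\qquad \zeta H^\omega(x_j-x_1)\to y_j\quad(j\ge3).$$
The four combinations are thus again available to any accuracy.

*Induction.* With $\varepsilon,A,H$ fixed, the layer is continuous at its finitely many exact inputs, since $Z>0$ there. Sufficiently accurate inputs therefore suffice, and the induction hypothesis provides them.

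The first layer uses a single filter tap, with $A=0$ and
$$z_2=1,\quad z_3=1+\varepsilon\nu_1,\quad z_4=(1/2-\nu_1)/\varepsilon,\quad z_5=1+\varepsilon u_1 .$$
The image is constant on each pooling window, so the same computation applies, with gain one in channels 3 to 5. This proves the claim. Finally, the fully connected layers output the sign of the combination which approximates $u_d(0)$. ■

**Lemma 2** *For all $m$ and $d$, $\;V(d)\ge\big(d-2-D(m)\big)\,m$.*

*Proof:* Assume that $k=d-2-D(m)$ is positive. We use the gates $\mathsf P_{\theta_1},\dots,\mathsf P_{\theta_k}$, then $\mathsf E$, and then $D(m)$ copies of $\mathsf M$. The leaves of disjoint subtrees can be set independently.

By induction, a node at the top of the $\mathsf P$ layers can be made to compute any affine function of $\theta_1,\dots,\theta_k$. Its first child computes the part which does not involve $\theta_k$, and its second child computes the coefficient of $\theta_k$.

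An $\mathsf E$ node can then compute any term in any one variable $\theta_i$. Indeed, write $c=c_1-c_2$ with $c_1,c_2>0$, and supply the inputs $\lambda\theta_i+\ln c_1$ and $\lambda\theta_i+\ln c_2$. An $\mathsf M$ node adds, multiplies or copies when its unused children compute the constants $0$ or $1$.

Hence, for each $1\le i\le k$ and $0\le j<m$, there is an array, independent of $\theta_1,\dots,\theta_k$, whose root value is $F_j(\theta_i)$. By (2), the digits of the $\theta_i$ prescribe the signs of these $km$ values arbitrarily. By Lemma 1, the corresponding images are shattered. ■

### C. A superquadratic lower bound

Extracting a bounded number of digits per layer reads $O(d)$ digits from each weight. The following lemma, proved in section IV, allows more.

**Lemma 3** $D(m)=O\big(m/\sqrt{\log m}\big)$.

**Theorem 1** *There is an absolute constant $c>0$ such that, for every architecture of section II and all sufficiently large $d$,*
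$$V(d)\ge c\,d^2\sqrt{\log d}.$$

*Proof:* Take $m=\lfloor c'd\sqrt{\log d}\rfloor$, where $c'>0$ is a small constant. By Lemma 3, $D(m)\le d/2-2$ for large $d$. Lemma 2 gives $V(d)\ge dm/2$. ■

By [15], distribution-free learning with error $\epsilon\le1/8$ and failure probability at most $1/100$ needs at least $(V(d)-1)/(32\epsilon)$ examples. Every such learning algorithm for these CNNs therefore needs $\Omega(d^2\sqrt{\log d}/\epsilon)$ examples in the worst case.

### D. Consequences of a polynomial upper bound

We now consider ordinary arithmetic formulas and circuits over $\mathbb R$, with binary additions and multiplications and arbitrary constants. Define
$$Q_m(y)=\sum_{b\in\{0,1\}^m}\ \prod_{0\le i\le k<m}\big(1+b_ib_k(y_{ik}-1)\big).$$
It has degree at most $m^2$, and this expression shows that $(Q_m)$ belongs to VNP. We use three classical facts.

- A formula of size $S$ has an equivalent formula of depth $O(\log S)$ [16].
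- A polynomial of degree $\delta\ge2$ with a circuit of size $S$ has a formula of depth $O(\log\delta\cdot\log(S\delta))$ [17].
- Every family in VNP is obtained from permanents of polynomial order by substituting variables and constants [18].

**Theorem 2** *Fix any architecture of section II.*

(i) *Suppose that $V(d)=O(d^\kappa)$ for some $\kappa>1$. Then $Q_m$ requires formulas of size $2^{\Omega(m^{1/(\kappa-1)})}$ and circuits of size $2^{\Omega(m^{1/(\kappa-1)}/\log m)}$. The $n\times n$ permanent requires circuits of size $2^{n^{\Omega(1)}}$.*

(ii) *If $V(d)=2^{o(\sqrt d)}$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*

(iii) *If the permanent has formulas of polynomial size, then $V(d)=2^{\Omega(d)}$.*

*Proof:* Let $D$ be the least depth of a formula for $Q_m$. The substitution
$$y_{ii}=(-1)^{1[i=j]}\,4^{2^{i+1}\theta-4^i},\qquad y_{ik}=4^{-2^{i+k+1}}\quad(i<k)$$
replaces each variable by a term. Writing $a=\sum_ib_i2^i$ shows that it turns $Q_m$ into $F_j$. Hence $D(m)\le D$, and Lemma 2 gives
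$$V(2D+2)\ge Dm,\qquad V(d)\ge m\ \text{ for all }d\ge D+3.\tag{4}$$

Under the hypothesis of (i), the first inequality gives $D=\Omega(m^{1/(\kappa-1)})$. The three facts above yield the three conclusions in turn.

If $\mathrm{VP}=\mathrm{VNP}$, then $D=O(\log^2m)$. The second inequality in (4) then gives $V(d)=2^{\Omega(\sqrt d)}$, which proves (ii).

Under the hypothesis of (iii), $D=O(\log m)$, and the same inequality gives $V(d)=2^{\Omega(d)}$. ■

Theorem 2 does not assert that a polynomial bound is false. It shows what a proof of one must accomplish. In particular, $M=2^{\Theta(d)}$ for these networks. Replacing the factor $M^2$ in the bound of [1] by $M^{o(1)}$ would therefore prove a superpolynomial formula lower bound for the permanent.

## IV. Reading digits in sublinear depth

### A. Method

We describe $F_j$ by a tensor network, which we call a *diagram* to avoid confusion with the CNN. A diagram is a finite multigraph, with loops allowed, whose edges are called *wires* and whose vertices are called *tables*. Each wire has a finite set of labels. A table assigns a term to every labeling of the wire ends at it. The *value* of the diagram is the sum, over all labelings of the wires, of the product of the table entries.

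A wire with label set $\Lambda$ has *size* $\lceil\log|\Lambda|\rceil$. The size of a diagram is the total size of its wires. The *load* of a table is the total size of the wire ends at it. A product of terms is a term, so the value of a diagram of size $n$ has an exponential formula of depth at most $n$.

The first step is the interpolation of [10, Section 2].

**Lemma 4** *Each $F_j$ is the value of a diagram of size $O(m)$ whose loads are $O(m^{3/4})$.*

*Proof:* Let $g=\lfloor m^{1/4}\rfloor$ and $R=2^{\lceil m/g^2\rceil}$. Write $a=\sum_{0\le i,k<g}a_{ik}R^{i+gk}$ with $0\le a_{ik}<R$, and put
$$A_i(Z)=\sum_{k<g}a_{ik}Z^k,\qquad A(Z)=\sum_{i<g}R^iA_i(Z).$$
Then $a=A(R^g)$. By Lagrange interpolation, $a^2=\sum_{t=0}^{2g-2}\ell_tA(t)^2$, with real numbers $\ell_t$ independent of $a$.

Take a table for each $i$ and a table for each $t$. Join table $i$ to table $t$ by a wire with an integer label $0\le v_{it}<R(2g)^g$. Table $t$ has the constant entry $4^{-\ell_t(\sum_iR^iv_{it})^2}$.

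The entry of table $i$ is zero unless its labels are the values $A_i(t)$ for some digits $a_{ik}$ which contribute no binary digit in position $m$ or above. Such digits are unique, and the entry is then $4^{2\theta R^iA_i(R^g)}$. The table whose digits contain position $j$ also carries the sign $(-1)^{\mathrm{bit}_j(a)}$.

The labelings with nonzero product correspond to the integers $0\le a<2^m$, and the value is (1). There are $O(g^2)$ wires of size $O(\sqrt m)$, and each table meets $O(g)$ of them. ■

Let $\mathcal P(w)$ be the set of integer partitions of $w$. A wire with label set $\mathcal P(w)$ is said to have *weight* $w$. The classical bound $|\mathcal P(w)|\le e^{\pi\sqrt{2w/3}}$ shows that its size is at most $5\sqrt w$. By the Cauchy–Schwarz inequality,
$$k\text{ wires of total weight at most }w\text{ have total size at most }5\sqrt{kw}.\tag{5}$$

The next lemma is [10, Lemma 3.1], where earlier related decompositions are also credited. We recall its proof for completeness.

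**Lemma 5** *Let $\alpha,\gamma$ range over $\mathcal P(w_0)$ and $\beta,\delta$ over $\mathcal P(w_1)$, and let $L=w_0+w_1$. There are real arrays $S_0,\dots,S_{2L}$ such that*
$$1[\alpha=\gamma]\,1[\beta=\delta]=\sum_{s=0}^{2L}S_s(\alpha,\beta,\gamma,\delta).$$
*As a matrix with rows $(\alpha,\beta)$ and columns $(\gamma,\delta)$, the array $S_s$ has rank at most $(s+1)^2|\mathcal P(s)|$. With rows $(\alpha,\delta)$ and columns $(\gamma,\beta)$, the same bound holds with $2L-s$ in place of $s$.*

*Proof:* For $k,q\ge1$, let
$$B_{kq}(z)=k(1-z)\,[x^{q-1}]\,(1-x)^{k-1}(1-zx)^{-k-1}.$$
This polynomial has degree at most $q$ and vanishes at $z=1$. As formal series,
$$\sum_{k\ge1}\frac{z^k}{k}B_{kq}(z)B_{kq'}(z)=[x^{q-1}y^{q'-1}]\frac{z}{(1-zxy)^2}=qz^q\,1[q=q'].\tag{6}$$
The first equality uses $\sum_kkt^{k-1}=(1-t)^{-2}$ and the identity $(1-zx)(1-zy)-z(1-x)(1-y)=(1-z)(1-zxy)$.

Regard all parts of the four partitions as distinct objects. Assign a factor to each pair of parts as follows, where $k$ is the size of the part from the partition named first and $q$ is the size of the other.

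| Partitions | Factor |
|---|---|
| $\alpha,\gamma$ or $\beta,\delta$ | $qz^q\,1[k=q]$ |
| $\alpha,\delta$ or $\gamma,\beta$ | $z^kB_{kq}(z)$ |
| $\alpha,\beta$ or $\gamma,\delta$ | $z^qB_{kq}(1/z)$ |
| the same partition | $0$ |

Let $\Psi_{\alpha\beta\gamma\delta}(z)$ be the sum, over perfect matchings of the parts, of the product of these factors. It is a polynomial of degree at most $2L$, and the table gives
$$\Psi_{\alpha\delta\gamma\beta}(z)=z^{2L}\Psi_{\alpha\beta\gamma\delta}(1/z).\tag{7}$$
At $z=1$ only the first row of the table survives. Thus $\Psi(1)=\rho(\alpha)\rho(\beta)1[\alpha=\gamma]1[\beta=\delta]$, where $\rho(\pi)=\prod_kk^{m_k}m_k!$ for a partition $\pi$ with $m_k$ parts of size $k$. We set $S_s=[z^s]\Psi/(\rho(\alpha)\rho(\beta))$.

For a part $\xi$ of size $q$, let $\varphi_k(\xi)=k\,1[k=q]$ if $\xi$ belongs to $\alpha$ or $\gamma$, and $\varphi_k(\xi)=B_{kq}(z)$ otherwise. By (6), a pair with $\xi$ in $\alpha$ or $\beta$ and $\xi'$ in $\gamma$ or $\delta$ has the factor $\sum_k(z^k/k)\varphi_k(\xi)\varphi_k(\xi')$.

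Expand these sums, and group the results by the partition $\pi$ formed by the chosen indices $k$. Once each side has chosen its internal pairs and the indices of its other parts, there are $\prod_km_k!$ ways to join the two sides. Therefore
$$\Psi=\sum_\pi z^{|\pi|}\prod_k\frac{m_k!}{k^{m_k}}\;\Gamma_\pi(\alpha,\beta;z)\,\Gamma_\pi(\gamma,\delta;z),$$
where the $\Gamma_\pi$ are polynomials in $z$. The coefficient of $z^s$ involves at most $(s+1)|\mathcal P(s)|$ partitions, each contributing rank at most $s+1$. The second rank bound follows from (7). In both cases, division by $\rho(\alpha)\rho(\beta)$ only rescales rows and columns. ■

### B. Splitting a diagram

We now split an arbitrary diagram into smaller ones which obey the same bound on loads. This is what permits recursion. Step 1 below uses two-hop routing in the manner of [19], and Step 2 is the reduction of [10, Lemma 4.1]. Fix $r=2^{20}$.

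**Lemma 6** *Let $K=r^{2^J}$ with $J\ge1$. Suppose that $n\ge K^2$ and $6n/K^2\le\Delta\le n/K$. The value of a diagram of size at most $n$, with loads at most $\Delta$, is a sum of at most $2^X$ products, where*
$$X=O\left(n2^{-J/2}+K^2\log n+\frac{Jn^2}{K^2\Delta}\right).\tag{8}$$
*Each product has $r$ factors. Each factor is the value of a diagram of size at most $n/2$, with loads at most $\Delta$.*

*Proof:* *Step 1: making the diagram regular.* Replace each wire by one-bit wires, extending the tables by zero, and orient these wires arbitrarily. Distribute the tables among $K$ groups, always adding the next table to a group of least load. Each group has load at most $2n/K+\Delta\le3n/K$.

Put $h=\lceil3n/K^2\rceil\le4n/K^2$. The wires form a bipartite multigraph between tail groups and head groups, of degree at most $hK$. By König's theorem, it has a proper edge coloring with $hK$ colors. Give $h$ colors to each group, and route every wire through the group which owns its color. Each ordered pair of groups, equal or not, then carries at most $h$ first hops and at most $h$ second hops. Each group relays at most $hK$ wires.

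A string of a given length at most $h$ can be encoded injectively in $\mathcal P((h+1)^2)$: include the part $i+1$ when the $i$-th bit is one, and pad with ones. Replace each bundle of hops by a single wire with this label set, called a *cable*. At each end of the cable, place a table with entries $0$ and $1$ which checks the encoding. The value is unchanged.

There are now two cables for each ordered pair of groups. Their number $M_0$ and total weight $E$ satisfy
$$M_0=2K^2,\qquad E=2K^2(h+1)^2\le50n^2/K^2,\qquad M_0E\le100n^2.\tag{9}$$
All other wires are one-bit wires inside groups, and each group contains at most $3n/K+hK\le7n/K$ of them.

*Step 2: merging groups.* At stage $j$, there will be $K_j=K^{1/2^j}$ groups and $M_j=2^{-j}M_0$ cables, of total weight at most $E$. Every ordered pair of groups will have the same even number $t_j$ of cables. This holds for $j=0$.

For $j<J$, arrange the groups in a $q\times q$ grid, where $q=K_{j+1}$. For each $i\le t_j/2$ and all $x,y,x',y'$, couple

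- cable number $2i-1$ from $(x,y)$ to $(x',y')$, with tail label $\alpha$ and head label $\gamma$, and
- cable number $2i$ from $(x,y')$ to $(x',y)$, with tail label $\beta$ and head label $\delta$.

Every cable lies in exactly one couple. The ends $\alpha,\beta$ lie in row $x$, and $\gamma,\delta$ lie in row $x'$. The ends $\alpha,\delta$ lie in column $y$, and $\gamma,\beta$ lie in column $y'$.

Regard the four end labels as independent, subject to the fact that $\alpha=\gamma$ and $\beta=\delta$. Expand this constraint by Lemma 5, and fix an index $s$ for each couple. Since $\sum s+\sum(2L-s)\le2E$, one of the two sums is at most $E$. Suppose that it is the first; otherwise use columns in place of rows.

By the rank bound, each $S_s$ is a sum of $(s+1)^2$ arrays of the form
$$\sum_{\pi\in\mathcal P(s)}U(\pi,\alpha,\beta)\,U'(\pi,\gamma,\delta).$$
Fix one such summand for each couple. Make each row a new group, and add $U$ and $U'$ as tables in rows $x$ and $x'$. Each old cable end becomes a wire of the same weight inside a new group, and $\pi$ becomes a new cable.

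The new cables have total weight at most $E$. There are $t_{j+1}=t_jq^2/2$ of them for each ordered pair of rows, which is an even number. Hence there are $M_j/2$ in all, as required.

Each couple involves at most $(2E+1)^3$ choices, and there are at most $M_0$ couples over all stages. The value is therefore a sum of $2^{O(K^2\log n)}$ values of diagrams at stage $J$, each with $r$ groups.

*Step 3: separating the groups.* In each of these diagrams, sum explicitly over the labels of the remaining cables. By (5) and (9), they have total size at most $50n2^{-J/2}$. Every summand is the product of the values of the $r$ groups.

Consider one final group. It contains at most $7n/r$ one-bit wires. For each $j<J$, it contains $K_j/r$ groups of stage $j$, and hence $2M_j/r$ wires which were cable ends at that stage. These have total weight at most $2E$. By (5) and (9), the size of the group is at most
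$$\frac{7n}{r}+\sum_{j\ge0}\frac{100\,n\,2^{-j/2}}{\sqrt r}\le\frac{7n}{r}+\frac{342n}{\sqrt r}<\frac n2 .$$

*Step 4: restoring the loads.* For each $j<J$, the squared sizes of the former cable ends of stage $j$ add up to at most $50E$. Those of size greater than $\Delta/3$ thus have total size at most $150E/\Delta$. Sum explicitly over the labels of all such wires as well. This accounts for the last term in (8).

The original tables still have load at most $\Delta$. An encoding table now has load at most $h+\Delta/3\le\Delta$. The tables $U$ and $U'$ have at most three wires, each of size at most $\Delta/3$. ■

### C. Results

*Proof of Lemma 3:* By Lemma 4, $F_j$ is the value of a diagram of size at most $N$, with $N=\Theta(m)$, whose loads are $O(N^{3/4})$. We may assume that $N$ is large.

Let $K=r^{2^J}$ be the largest number of this form not exceeding $N^{1/5}$. Then $K>N^{1/10}$, so $2^J\ge(\log N)/200$. Put
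$$I=\lceil\log\log N\rceil,\qquad \Delta=\frac{N}{2^IK}\ge\frac{N^{4/5}}{2\log N}.$$
The initial loads are at most $\Delta$. Moreover, the hypotheses of Lemma 6 hold with $n=N/2^i$ for every $0\le i<I$.

Let $D_i$ be the formula depth needed, in the worst case, for the value of a diagram of size at most $N/2^i$ with loads at most $\Delta$. Evaluating the sum and the products of Lemma 6 by balanced trees gives
$$D_i\le D_{i+1}+O\left(\frac{N}{2^i\sqrt{\log N}}+N^{2/5}\log N+N^{9/10}\log^2N\right).$$
Direct expansion gives $D_I\le N/2^I\le N/\log N$. Summing over $i<I$, we obtain $D_0=O(N/\sqrt{\log N})$. ■

## V. Conclusion

We examined the depth dependence of the VC bound of [1] for tanh CNNs which subsample in every layer. For a fixed number of channels, at least seven, and fixed filter and pooling sizes, at least two, we showed that the bound cannot be lowered below order $d^2\sqrt{\log d}$. We also showed that lowering it to any polynomial in $d$ would establish a circuit lower bound of $2^{n^{\Omega(1)}}$ for the permanent.

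We have not determined the true order of growth, which lies between $d^2\sqrt{\log d}$ and $2^{O(d)}$. Our constructions use exact real arithmetic and very large weights, and they make no claim about networks of bounded norm or precision. By Lemma 2, shallower formulas for the functions (1) would immediately improve the lower bound.
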